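# TIMESCALE SPECTRA FROM A SINGLE TRAJECTORY: THE MINIMAX RATE FOR STRUCTURAL ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The structural entropy (SE) spectrum scores the best partition of a Markov chain at every lag $k$. In applications it is computed from the transition counts of one trajectory. How long must that trajectory be, and would a better estimator shorten it? For Shannon entropy, bias correction saves a logarithmic factor. We prove that for the SE spectrum it saves at most a constant factor in the worst case. Over chains with at most $n$ states ($n$ large), mixing time at most $\tau$ and stationary masses at least $1/(100n)$, the minimax error from $T$ observations, measured uniformly over lags, is
$$\Theta\big(\log n\cdot\min\{1,\sqrt{n\tau/T}\}\big)\ \text{bits}.$$
An error of $\varepsilon\le1$ bits therefore costs $\Theta(\tau\log^2n/\varepsilon^2)$ visits per state. The plug-in estimator, with the trajectory closed into a loop, attains the rate without reversibility. The lower bound uses symmetric chains with identical margins and dwell, so it survives calibration by any null that depends only on those statistics. On the same class, Markov stability has the same rate without the factor $\log n$, while the map equation needs $\Theta(n\tau\log^2n)$ observations at any fixed accuracy.

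## 1 INTRODUCTION

A transition graph built from an agent's experience is a sample, and any timescale read from it inherits sampling error. Anonymous (2026) identifies timescales by minimising two-level structural entropy (Li and Pan, 2016) on each power $P^k$ and comparing the result with a matched null. That paper supports estimation from one trajectory by experiment: a plug-in estimator recovers a 36-state hierarchy from about 83 visits per state. Its limitations (vi) and (vii) note that the estimator has no bias correction beyond the null, and that the world-model data supply only about 30 visits per state. Does some fixed number of visits per state always suffice? How much could bias correction gain?

One might expect a substantial gain. The spectrum at a given lag is a single entropy-like number, and such numbers are often cheaper to estimate than the plug-in suggests. We show that this one is not. Our contributions, for large $n$ and the class of chains in the abstract:

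**(1) A lower bound for every estimator.** Error $\varepsilon\le1$ requires $\Omega(n\tau\log^2n/\varepsilon^2)$ observations. This holds at a single lag, for symmetric chains whose stationary distribution and dwell are known (Theorem 2).

**(2) A matching bound at all lags.** Powers of the one-step count matrix estimate all $k$-step flows simultaneously, with cut-norm error $O(\sqrt{n\tau/T})$ (Proposition 1). This determines the minimax rate in $n$, $\tau$ and $T$ up to absolute constants (Theorem 1).

**(3) The hard chains.** We build a chain with $2^{\Omega(n)}$ exactly tied optimal partitions. A perturbation of relative size $\delta$ breaks the tie. Its effect on the spectrum varies by order $\delta\log n$ bits, depending on correlations that appear only around long cycles (Section 4).

**(4) Beyond SE.** The same chains give the minimax rate for Markov stability and the fixed-accuracy sample complexity of the map equation. Both code-length objectives need a factor $\log^2n$ more data than Markov stability for a fixed error in their own units (Section 4.5).

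## 2 RELATED WORK

**Structural entropy across lags.** The spectrum, its null and the identity (1) below are due to Anonymous (2026). Markov stability (Delvenne et al., 2010) and the map equation (Rosvall and Bergstrom, 2008) are earlier flow-based objectives. The perturbation lemma of Anonymous (2026) uses row-wise $\ell_1$ error, and learning a general chain in that norm takes at least order $n^2$ steps (Wolfer and Kontorovich, 2021). We use the weaker cut norm.

**Estimating entropies.** At constant accuracy, Shannon entropy needs $\Theta(n/\log n)$ independent samples, against $\Theta(n)$ for the plug-in (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Han et al. (2018) prove the analogous saving, $n^2/\log n$ against $n^2$, for the entropy rate of reversible chains over a range of relaxation times. Min-entropy admits no such saving, because one heavy symbol can be hidden (Adibi and Krysta, 2026). Our obstruction is different: the two priors agree on every small set of parameters.

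**Clustering from samples.** The closest result we know is that of McDiarmid and Skerman (2021). Under independent edge sampling, an average sampled degree of $O(\varepsilon^{-3}\log\varepsilon^{-1})$ preserves optimal modularity to within $\varepsilon$, and this plug-in needs $\Omega(\varepsilon^{-2})$. Sanders et al. (2020) recover clusters from one trajectory under a block model. We assume no block model, treat all lags, and bound all estimators. We know of no earlier minimax rate for any of the three spectra.

**Borrowed tools.** The nine-vertex gadget is the one Dahlhaus et al. (1994) used to prove three-terminal cut NP-hard. The role of cycles in distinguishing planted from random instances is familiar from block models (Mossel et al., 2015), and our likelihood calculation is the classical high-temperature expansion of the Ising model. The upper bound adapts the total-variance argument of Azar et al. (2013) and the moment argument of Khas'minskii (1959).

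## 3 THE MINIMAX RATE OF THE SPECTRUM

### 3.1 SETUP

We write $\log$ for $\log_2$. Let $P$ be an irreducible chain with stationary distribution $\pi$, let $H_1$ be the entropy of $\pi$, and put $\Phi_k=\mathrm{diag}(\pi)P^k$. A module $a$ of a partition $\mathcal C$ has volume $V_a=\pi(a)$ and retained flow $F_{aa}(k)=\mathbf 1_a^\top\Phi_k\mathbf 1_a$. By Lemma 1 of Anonymous (2026), the two-level structural entropy is
$$H_2(k;\mathcal C)=H_1-\mathrm{SI}(k;\mathcal C),\qquad \mathrm{SI}(k;\mathcal C)=\sum_aF_{aa}(k)\log\frac1{V_a}.\tag{1}$$
The spectrum is $\mathrm{SE}(k)=\min_{\mathcal C}H_2(k;\mathcal C)=H_1-\mathrm{SI}^*(k)$. Markov stability is $\mathrm{MS}(k;\mathcal C)=\sum_a(F_{aa}(k)-V_a^2)$, with maximum $\mathrm{MS}^*(k)$.

The mixing time $\tau(P)$ is the least $t\ge1$ at which any two rows of $P^t$ are within total variation distance $\frac12$.

**Definition 1** (minimax risk). *Let $\mathcal M(n,\tau)$ be the class of irreducible chains with at most $n$ states, $\tau(P)\le\tau$ and $\pi_{\min}\ge1/(100n)$. Set*
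$$\mathcal R(n,\tau,T)=\inf_{\hat S}\ \sup_{P\in\mathcal M(n,\tau)}\mathbb E\sup_{k\ge1}|\hat S(k)-\mathrm{SE}(k)|,$$
*where $\hat S$ ranges over all estimators based on a stationary trajectory $X_0,\dots,X_{T-1}$.*

The condition on $\pi_{\min}$ is automatic under the teleport probability $0.01$ used by Anonymous (2026).

The *plug-in estimator* counts the observed transitions together with one closing transition $X_{T-1}\to X_0$. Normalising rows gives $\hat P$, with a self-loop at each unvisited state. Closing the loop makes the visit frequencies $\hat\pi$ exactly stationary for $\hat P$. Hats denote quantities computed from $\hat\pi$ and $\hat\Phi_k=\mathrm{diag}(\hat\pi)\hat P^k$. Modules of zero volume contribute zero.

### 3.2 ALL LAGS FROM ONE-STEP COUNTS

Let $\|M\|_\square=\max s^\top Mf$, where $s$ and $f$ range over vectors of signs, and set
$$\eta=\sup_{k\ge0}\|\hat\Phi_k-\Phi_k\|_\square .$$

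**Proposition 1** (uniform flow estimation). *For every irreducible chain with at most $n$ states and $\tau(P)\le\tau$, and every initial distribution, $\mathbb E\eta\le40\sqrt{n\tau/T}$.*

Adding up one-step errors would give $\tau\sqrt{n/T}$. The proof (Appendix A) adds up their variances instead.

**Lemma 1** (continuity). *For every lag and partition, $\sum_a|\hat F_{aa}-F_{aa}|\le\eta$ and $\sum_a|\hat V_a-V_a|\le\eta$. Consequently*
$$|\hat H_2-H_2|\le4\eta\log(e/\pi_{\min}),\qquad|\widehat{\mathrm{MS}}-\mathrm{MS}|\le3\eta.$$

(Proof in Appendix A.) The bounds are uniform over partitions, so they pass to the optima. They also show that every partition on the estimated path is optimal for the true chain up to twice the stated error.

### 3.3 MAIN THEOREM: THE PLUG-IN RATE CANNOT BE IMPROVED

**Theorem 1** (minimax rate). *There are absolute constants $c,C,n_0>0$ such that, for all integers $n\ge n_0$ and $\tau,T\ge1$,*
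$$c\log n\cdot\min\Big\{1,\sqrt{\frac{n\tau}T}\Big\}\ \le\ \mathcal R(n,\tau,T)\ \le\ C\log n\cdot\min\Big\{1,\sqrt{\frac{n\tau}T}\Big\}.$$
*The plug-in estimator attains the upper bound.*

The lower bound holds in a stronger form. Let $U$ denote the chain that jumps to a uniformly random state.

**Theorem 2** (lower bound at a prescribed lag). *There are absolute constants $c',n_0>0$ with the following property. Let $n\ge n_0$ and $k,T\ge1$, and let $\theta\in[0,1)$ satisfy $(1-\theta)^k\ge\frac14$. There is a finite family of symmetric, positive semidefinite, irreducible chains $W$, on a common set of at most $n$ states and with a common diagonal, such that for $P=(1-\theta)W+\theta U$ every estimator satisfies*
$$\max_W\ \Pr\Big[|\hat S-\mathrm{SE}_P(k)|\ge c'\log n\cdot\min\{1,\sqrt{nk/T}\}\Big]\ge\frac13 .$$
*This holds whether the stationary trajectory is drawn from $P$ or from $W$. The same statement holds for $\mathrm{MS}^*_P(k)$ without the factor $\log n$.*

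*Proof of Theorem 1.* For $T\ge n\tau$, the upper bound follows from Proposition 1 and Lemma 1. For smaller $T$, note that both spectra lie in $[0,\log n]$. For the lower bound, apply Theorem 2 with $k=\tau$ and $(1-\theta)^\tau=\frac12$. Then $P^\tau=\frac12W^\tau+\frac12U$ and $\pi$ is uniform, so $P\in\mathcal M(n,\tau)$. □

**Remark 1** (calibration does not help). The chains in Theorem 2 share the margins and the diagonal of $\Phi_1$. If the law of the null depends only on these, its mean spectrum is the same throughout the family. The lower bound then applies unchanged to the calibrated spectrum $\Delta\mathrm{SE}(k)=\mathbb E\,\mathrm{SE}_{\rm null}(k)-\mathrm{SE}(k)$. With $\theta=0.01$ it covers every $k\le137$. In particular, no fixed number of visits per state guarantees an effect size accurate to $0.1$ bits, even at $k=1$.

## 4 THE HARD CHAINS

Fix a small absolute constant $\beta>0$, chosen in Section 4.4. Constants in $O(\cdot)$ are absolute and do not depend on $\beta$. The size parameter $r$ is sufficiently large in terms of $\beta$.

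### 4.1 A GADGET WITH TWO OPTIMAL CUTS

The gadget has cells $(i,j)\in\mathbb F_3^2$. Two cells are adjacent if they share a row or a column. The three diagonal cells are *terminals*. The twelve edges at terminals have weight 4, and the other six have weight 1. Transposition preserves the weights and fixes the terminals.

**Lemma 2** (after Dahlhaus et al., 1994). *The partition into rows and the partition into columns each cut weight 27. Every other partition separating the three terminals cuts weight at least 28.*

(Proof in Appendix A.)

### 4.2 CONSTRUCTION

**Anchors.** Call the points of $\mathbb F_3^r$ *anchors*. Choose nonzero directions $h_1,\dots,h_d$, with $d=r^2$, such that every labelling $\phi$ of the anchors satisfies
$$\Pr_{z,p}[\phi(z)=\phi(z+h_p)]\le\Pr_{z,z'}[\phi(z)=\phi(z')]+\beta.\tag{2}$$
Here $z,z',p$ are independent and uniform. Random directions work, as in Alon and Roichman (1994); Appendix A gives the short argument.

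**Links.** For $\gamma\ge3$ and every even $m\ge16^\gamma$, there is a 16-regular graph on $m$ vertices with girth at least $\gamma$ (Erdős and Sachs, 1963). Let $G$ be such a graph with $m=2\cdot3^{\lfloor\beta^4r\rfloor}$ and $\gamma=\lfloor\frac14\log m\rfloor$.

Take one gadget for each $u=(z,p,v)\in\mathbb F_3^r\times[d]\times V(G)$. Its terminal $(i,i)$ *belongs to* the anchor $z+ih_p$. Join $(z,p,v)$ and $(z,p,v')$ by a *link* when $vv'$ is an edge of $G$. Linked gadgets thus have the same three anchors.

There are $g=3^rdm$ gadgets, $N=9g$ states $(u,i,j)$, and a set $E$ of $8g$ links. The link graph is a disjoint union of copies of $G$. For large $r$,
$$\gamma\ge\tfrac1{10}\beta^4\log N,\qquad\log(9dm)\le2\beta^4\log N.\tag{3}$$

**Moves.** Given $J\in\{\pm1\}^E$ and $0<\delta\le\frac12$, define three symmetric stochastic matrices.

- $A$: a terminal jumps to a uniformly random terminal of the same anchor. Other states stay.
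- $B$: a state crosses each incident gadget edge of weight $w$ with probability $w/16$, and otherwise stays.
- $K_J$: from $(u,i,j)$, choose a uniformly random link $e=uu'$ at $u$ and toss a coin $\xi\in\{\pm1\}$ of mean $\delta J_e$. Go to $(u',i,j)$ if $\xi=1$ and to $(u',j,i)$ otherwise.

The chains are
$$Q_J=(A-I)+\beta(B-I)+\beta^2(K_J-I)+\beta^2(U-I),$$
$$W_J=I+\frac{\beta^2}kQ_J,\qquad P_J=(1-\theta)W_J+\theta U.$$
Each $W_J$ is symmetric and stochastic with positive entries. Its diagonal does not depend on $J$ and is at least $\frac12$, so $W_J$ is positive semidefinite. With $\rho=(1-\theta)^k$,
$$P_J^k=\rho W_J^k+(1-\rho)U.\tag{4}$$

The subscript $0$ denotes the same construction with fair coins, $J\equiv0$. Transposing any set of gadgets preserves $A$, $B$, $K_0$ and $U$. It is therefore an automorphism of $P_0$.

### 4.3 THE SPECTRUM SOLVES A SIGNED CUT PROBLEM

For a partition $\mathcal C$, let $\mathcal C(x)$ be the module of $x$. Put $\ell(x)=\log|\mathcal C(x)|/\log N$, and let $\bar\ell$ be its average over states.

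Let $\phi$ be a map from anchors to modules. Call a gadget $(z,p,v)$ *regular with sign $+1$* if the three modules $\phi(z+ih_p)$ are distinct and row $i$ lies in $\phi(z+ih_p)$ for each $i$. Call it *regular with sign $-1$* if the same holds for columns.

**Lemma 3** (rigidity). *Let $\mathcal C$ maximise $\mathrm{SI}$ or $\mathrm{MS}$ at lag $k$ for $P_J$, where $J\equiv0$ is allowed. For some $\phi$, all but an $O(\beta)$ fraction of the gadgets are regular. In the $\mathrm{SI}$ case, also $\bar\ell=O(\beta^3)$.*

An optimal partition is thus essentially a choice of one sign per gadget. With fair coins, symmetry makes all choices tie exactly. Biased coins break the tie according to
$$\mathrm{val}(J)=\max_{s\in\{\pm1\}^g}\frac1{|E|}\sum_{e=uu'\in E}J_es_us_{u'}.$$

**Lemma 4** (response). *Let $\Lambda=\frac13\rho\beta^4\delta$. Uniformly in $J$, $k$ and $\delta$,*
$$\mathrm{SI}^*_J(k)-\mathrm{SI}^*_0(k)=\Lambda\log N\,\big(\mathrm{val}(J)+O(\beta)\big),$$
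$$\mathrm{MS}^*_J(k)-\mathrm{MS}^*_0(k)=\Lambda\,\big(\mathrm{val}(J)+O(\beta)\big).$$

(Proofs in Appendix A.) Because the ties are exact, the error terms are proportional to $\delta$. This is why the lower bound holds for arbitrarily long trajectories.

### 4.4 A TRAJECTORY CANNOT SOLVE IT

We compare two priors. Under the *random* prior, the $J_e$ are independent uniform signs. Under the *planted* prior, $J_{uu'}=\sigma_u\sigma_{u'}$ for independent uniform signs $\sigma_u$. The priors agree on every set of links containing no cycle.

**Lemma 5** (indistinguishability). *Let $\kappa=2^{-30/\beta^4}$ and $\delta=\frac{\kappa}{128}\min\{1,\sqrt{Nk/T}\}$. For every $\theta\in[0,1)$, the laws of a stationary length-$T$ trajectory of $P_J$ under the two priors are within total variation distance $1/N$.*

(Proof in Appendix A.)

*Proof of Theorem 2.* Choose $\beta$ small enough that the $O(\beta)$ terms in Lemma 4 are at most $\frac18$ in absolute value. Increasing $r$ by one multiplies $N$ by at most 36, so we can take $n/36\le N\le n$. Take $\delta$ from Lemma 5.

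Under the planted prior, $\mathrm{val}(J)=1$. Under the random prior, Hoeffding's inequality and a union bound give
$$\Pr[\mathrm{val}(J)>\tfrac12]\le2^ge^{-|E|/8}=(2/e)^g.$$
Thus $\mathrm{SI}_J^*(k)-\mathrm{SI}_0^*(k)$ is at least $\frac78\Lambda\log N$ in the planted case. In the random case it is at most $\frac58\Lambda\log N$, except with probability $(2/e)^g$. In both cases $H_1=\log N$.

Suppose an estimator had error below $\frac18\Lambda\log N$ with probability above $\frac23$ for every $J$. Thresholding it would distinguish the priors, with the two error probabilities summing to at most $\frac23+(2/e)^g$. By Lemma 5 that sum is at least $1-1/N$, a contradiction for large $N$.

Since $\rho\ge\frac14$ and $\beta,\kappa$ are absolute constants, $\frac18\Lambda\log N$ has the required order. Trajectories of $W_J$ are covered by the case $\theta=0$ of Lemma 5. For $\mathrm{MS}^*$, use the second formula of Lemma 4. □

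### 4.5 BEYOND STRUCTURAL ENTROPY

Put $q_a=V_a-F_{aa}(k)$ and $q=\sum_aq_a$. The two-level map equation on the $k$-step flow is
$$L(k;\mathcal C)=q\log q-2\sum_aq_a\log q_a+H_1+\sum_a(q_a+V_a)\log(q_a+V_a).$$
Let $L^*(k)$ be its minimum over partitions. Define the risks for $\mathrm{MS}^*$ and $L^*$ as in Definition 1.

**Proposition 2** (other objectives). *Over $\mathcal M(n,\tau)$:*

*(i) For $n\ge n_0$, the minimax risk for $\mathrm{MS}^*$ is $\Theta(\min\{1,\sqrt{n\tau/T}\})$.*

*(ii) For fixed $\varepsilon>0$ and $n\ge n_0(\varepsilon)$, the least $T$ giving risk at most $\varepsilon$ for $L^*$ is $\Theta_\varepsilon(n\tau\log^2n)$.*

*The plug-in estimator attains both.*

(Proof in Appendix A.) Part (i) and Lemma 1 show that Proposition 1 is also sharp up to a constant when $T\ge n\tau$.

Table 1: Trajectory length necessary and sufficient for error $\varepsilon$ at all lags, over $\mathcal M(n,\tau)$ with $n$ large.

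| objective | order of $T$ | range |
|---|---|---|
| Markov stability | $n\tau/\varepsilon^2$ | $\varepsilon$ below an absolute constant |
| map equation | $n\tau\log^2n$ | fixed $\varepsilon$ |
| structural entropy | $n\tau\log^2n/\varepsilon^2$ | $0<\varepsilon<c\log n$ |

## 5 LIMITATIONS

(i) The rates are worst-case and the lower-bound constants are very poor. They give no numerical verdict on the 36-state and 100-state experiments of Anonymous (2026). (ii) The lower bound concerns the value of the spectrum. Detecting some structure, or recovering a well-separated partition, may be easier. (iii) For $\Delta\mathrm{SE}$ we prove only the lower bound, under the condition in Remark 1. An upper bound would also need continuity of the chosen null sampler. (iv) The upper bound estimates the chain that generated the data, with no teleportation added afterwards. (v) The plug-in uses exact optimisation over partitions, and we make no claim about its running time.

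## AI USE STATEMENT

The results and text were produced by an AI system. The proofs have not been formally verified or independently refereed.

## A DEFERRED PROOFS

**Proof of Proposition 1.** Since $\eta\le2$, we may assume $T\ge n\tau$.

*(i) Reduction to one-step errors.* Write $\|v\|_{\hat\pi}=\sum_x\hat\pi_x|v(x)|$. For a sign vector $f$ let $v_l=P^lf$, and define
$$R=\max_f\sum_{l\ge0}\|(\hat P-P)v_l\|_{\hat\pi}.$$
Stationarity of $\hat\pi$ makes $\hat P$ a contraction in this norm. The identity
$$\hat P^k-P^k=\sum_{l<k}\hat P^{k-1-l}(\hat P-P)P^l$$
then gives $\|(\hat P^k-P^k)f\|_{\hat\pi}\le R$. In particular $|\hat\pi f-\hat\pi P^kf|\le R$. Letting $k\to\infty$ gives $\|\hat\pi-\pi\|_1\le R$. Since
$$\hat\Phi_k-\Phi_k=\mathrm{diag}(\hat\pi)(\hat P^k-P^k)+\mathrm{diag}(\hat\pi-\pi)P^k,$$
we obtain $\eta\le2R$.

*(ii) Martingales.* Let $\omega_l=2^{-\lfloor l/\tau\rfloor}$, so that $\sum_l\omega_l=2\tau$. The mixing assumption gives $\max v_l-\min v_l\le2\omega_l$. Extend the trajectory by an unobserved state $X_T$. For a sign vector $s$, set
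$$M_l(s,f)=\sum_{t<T}s(X_t)\big(v_l(X_{t+1})-v_{l+1}(X_t)\big).$$
Replacing the closing transition by the true one changes a single term, so
$$T\|(\hat P-P)v_l\|_{\hat\pi}\le2\omega_l+\max_sM_l(s,f).$$
The summands of $M_l$ are martingale differences bounded by $2\omega_l$. Their conditional variances are $w_l(X_t)$, where $w_l=P(v_l^2)-v_{l+1}^2$. For $0<\lambda\le\frac12$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ yields
$$\mathbb E\exp\Big(\frac\lambda{\omega_l}M_l(s,f)-\frac{\lambda^2}{\omega_l^2}\sum_{t<T}w_l(X_t)\Big)\le1.$$
There are at most $4^n$ pairs $(s,f)$. By Jensen's inequality,
$$\mathbb E\max_{s,f}\Big[M_l(s,f)-\frac\lambda{\omega_l}\sum_{t<T}w_l(X_t)\Big]\le\frac{\omega_l\,n\ln4}\lambda.$$
Sum over $l$, and put $\psi_f=\sum_lw_l/\omega_l\ge0$. This gives
$$T\,\mathbb ER\le4\tau+\frac{2n\tau\ln4}\lambda+\lambda\,\mathbb E\max_f\sum_{t<T}\psi_f(X_t).\tag{5}$$

*(iii) The variances telescope.* Fix $j\ge0$ and consider the pairs $(t,l)$ with $0\le t<\tau$ and $j\tau\le l<(j+1)\tau$. Subtracting a constant from $f$ leaves every $w_l$ unchanged, so we may assume $|v_l|\le2^{-j}$ for $l\ge j\tau$. The terms
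$$P^tw_l=P^{t+1}(v_l^2)-P^t(v_{l+1}^2)$$
telescope along each diagonal $t+l=\text{const}$, to a total of at most $4^{-j}$. There are fewer than $2\tau$ diagonals. Hence, pointwise,
$$\sum_{t<\tau}P^t\psi_f\le\sum_{j\ge0}2^j\cdot2\tau\,4^{-j}=4\tau.$$

*(iv) Uniformity in $f$.* Let $\Sigma=\sum_{t<\tau}\psi_f(X_t)$. Expand $\Sigma^p$, order the $p$ times, and apply the Markov property starting from the last. Step (iii) gives $\mathbb E_x\Sigma^p\le p!\,(4\tau)^p$ for every starting state $x$. Thus $\mathbb E_xe^{\Sigma/(8\tau)}\le2$. Apply this to $\lceil T/\tau\rceil$ consecutive blocks, and use Jensen's inequality over the at most $2^n$ choices of $f$:
$$\mathbb E\max_f\sum_{t<T}\psi_f(X_t)\le8\tau\ln2\,\big(n+\lceil T/\tau\rceil\big)\le17T.$$
Taking $\lambda=\frac12\sqrt{n\tau/T}$ in (5) gives $\mathbb ER\le20\sqrt{n\tau/T}$. □

**Proof of Lemma 1.** Choose independent uniform signs $\sigma_a$, one per module. Let $\epsilon_a\in\{\pm1\}$ be the sign of $\hat F_{aa}-F_{aa}$. For $f=\sum_a\sigma_a\mathbf 1_a$ and $s=\sum_a\epsilon_a\sigma_a\mathbf 1_a$,
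$$\sum_a|\hat F_{aa}-F_{aa}|=\mathbb E_\sigma\,s^\top(\hat\Phi_k-\Phi_k)f\le\eta.$$
The case $k=0$ bounds the volumes, and the bound for $\mathrm{MS}$ follows.

For a single module, $\hat F\le\hat V$ gives
$$\Big|\hat F\ln\frac1{\hat V}-F\ln\frac1V\Big|\le|\hat F-F|\ln\frac1V+\hat V\Big|\ln\frac{\hat V}V\Big|.$$
If $\hat V\le V$, the last term is at most $V-\hat V$. Otherwise it equals $(\hat V-V)\ln(\hat V/V)+V\ln(\hat V/V)$, which is at most $(\hat V-V)\ln(e/V)$. Summing over modules gives $|\widehat{\mathrm{SI}}-\mathrm{SI}|\le2\eta\log(e/\pi_{\min})$. The same bound holds for $H_1$, which is $\mathrm{SI}$ of the singleton partition at lag 0. □

**Proof of Lemma 2.** The total weight is 54. Call an off-diagonal cell *attached* if it shares a part with its row terminal or its column terminal. It cannot share a part with both. If $b$ cells are unattached, the uncut heavy edges weigh $4(6-b)$.

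The light edges form a hexagon that alternates between row edges and column edges. A row edge between attached cells is uncut only if both are attached to their row terminal, and likewise for columns. The uncut light edges between attached cells therefore form a matching. At most $2b$ other light edges are uncut.

The uncut weight is thus at most $4(6-b)+3+2b=27-2b$. To reach 27 we need $b=0$ and one of the two perfect matchings of the hexagon. These give exactly the row and column partitions. All weights are integers, which completes the proof. □

**Existence of the directions in (2).** Let $\zeta$ be a primitive cube root of unity, and draw the $h_p$ independently and uniformly. For nonzero $\chi\in\mathbb F_3^r$, the variable $\mathrm{Re}\,\zeta^{\langle\chi,h_p\rangle}$ has mean zero. By Hoeffding's inequality, with probability at least $1-3^re^{-d\beta^2/2}-d\,3^{-r}>0$, all directions are nonzero and
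$$\frac1d\sum_p\mathrm{Re}\,\zeta^{\langle\chi,h_p\rangle}\le\beta\qquad\text{for all }\chi\ne0.$$
For a set $S$ of density $\mu$, Parseval's identity then gives $\Pr[z\in S,\ z+h_p\in S]\le\mu^2+\beta\mu$. Sum over the level sets of $\phi$. □

**Two expansions.** Matrix errors below are measured in the maximum absolute row-sum norm. Since $\|Q_J\|\le4$, the binomial theorem gives, uniformly in $k$,
$$W_J^k=I+\beta^2(A-I)+\beta^3(B-I)+O(\beta^4).\tag{6}$$
Also $\|W_J^t-I\|\le4\beta^2$ for $t\le k$, and $\|K_J-K_0\|\le\delta$. Therefore
$$W_J^k-W_0^k=\frac{\beta^4}k\sum_{t<k}W_J^t(K_J-K_0)W_0^{k-1-t}=\beta^4(K_J-K_0)+O(\beta^6\delta).\tag{7}$$

**Proof of Lemma 3.** For a stochastic matrix $M$, let $\mathrm{cut}(M)$ be the probability that one $M$-step from a uniform state changes module.

*(i) A competitor.* Let $\mathcal C_{\rm row}$ have one module per anchor, with row $i$ of gadget $(z,p,v)$ assigned to $z+ih_p$. Each module has $9dm$ states. This partition has $\mathrm{cut}(A)=0$. For any partition, $\mathrm{cut}(B)$ is the average cut weight per gadget divided by 72. For $\mathcal C_{\rm row}$ it is therefore $27/72=\frac38$.

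*(ii) Comparison.* Suppose first that $\mathcal C$ maximises $\mathrm{SI}$. Write $\mathrm{SI}_W$ for the objective computed from $W_J^k$. By (4),
$$\mathrm{SI}=\rho\,\mathrm{SI}_W+(1-\rho)\sum_aV_a^2\log(1/V_a).$$
The last sum lies in $[0,1]$ and $\rho\ge\frac14$. Hence $\mathrm{SI}_W(\mathcal C)\ge\mathrm{SI}_W(\mathcal C_{\rm row})-3$. For every partition,
$$1-\frac{\mathrm{SI}_W}{\log N}=\mathrm{cut}(W_J^k)+\frac1N\sum_xW_J^k(x,\mathcal C(x))\,\ell(x).$$
The last term lies between $\bar\ell/2$ and $\bar\ell$, because $W_J^k(x,x)\ge\frac12$. For $\mathcal C_{\rm row}$ it is at most $2\beta^4$, by (3). Using (6) and $3/\log N\le\beta^4$, we find that $\mathcal C$ satisfies
$$\beta^2\,\mathrm{cut}(A)+\beta^3\,\mathrm{cut}(B)+\tfrac12\bar\ell\le\tfrac38\beta^3+O(\beta^4).\tag{8}$$
Thus $\bar\ell=O(\beta^3)$. At most a fraction $2\bar\ell$ of the states lie in modules larger than $\sqrt N$, so $\sum_aV_a^2\le N^{-1/2}+2\bar\ell$.

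If instead $\mathcal C$ maximises $\mathrm{MS}$, use
$$\mathrm{MS}=\rho\Big(1-\mathrm{cut}(W_J^k)-\sum_aV_a^2\Big).$$
The competitor has $\sum_aV_a^2=3^{-r}$, so (8) holds with $\sum_aV_a^2$ in place of $\frac12\bar\ell$. In both cases,
$$\mathrm{cut}(A)=O(\beta),\qquad\mathrm{cut}(B)\le\tfrac38+O(\beta),\qquad\sum_aV_a^2=O(\beta).\tag{9}$$

*(iii) Terminals are usually separated.* Let $\phi(z)$ be a module containing the largest number of terminals of anchor $z$. Call a terminal of $z$ *stray* if it lies outside $\phi(z)$. The probability that two independent terminals of $z$ lie in different modules is at least the stray fraction at $z$. Terminals make up a third of the states, so the overall stray fraction is at most $3\,\mathrm{cut}(A)=O(\beta)$.

Two independent uniform terminals share a module with probability at most $9\sum_aV_a^2=O(\beta)$. It follows that $\Pr[\phi(z)=\phi(z')]=O(\beta)$. By (2), the same holds for each of the three pairs in $\{z,z+h_p,z+2h_p\}$. So all but an $O(\beta)$ fraction of the gadgets have three non-stray terminals in distinct modules.

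*(iv) Most gadgets are regular.* By Lemma 2, each such gadget has cut weight at least 27, and at least 28 unless it is regular. By (9), the average cut weight over all gadgets is at most $27+O(\beta)$. The irregular fraction is therefore $O(\beta)$. □

**Proof of Lemma 4.** Let $\mathcal C$ satisfy the conclusions of Lemma 3. Let $s$ record the signs of its regular gadgets, and extend $s$ arbitrarily to the others. By (4), (7) and the bound on $\bar\ell$,
$$\begin{aligned}\mathrm{SI}_J(k;\mathcal C)-\mathrm{SI}_0(k;\mathcal C)&=\frac{\rho\log N}N\sum_x(1-\ell(x))\,(W_J^k-W_0^k)(x,\mathcal C(x))\\&=\rho\beta^4\log N\Big[\frac1N\sum_x(K_J-K_0)(x,\mathcal C(x))+O(\beta\delta)\Big].\end{aligned}$$
For $x=(u,i,j)$, the link $e=uu'$ contributes to the last sum the amount
$$\frac{\delta J_e}{32}\Big(\mathbf 1[(u',i,j)\in\mathcal C(x)]-\mathbf 1[(u',j,i)\in\mathcal C(x)]\Big).$$
This vanishes when $i=j$. When $i\ne j$ and both gadgets are regular, the difference of indicators equals $s_us_{u'}$, because linked gadgets use the same three distinct modules.

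Each link is counted from twelve off-diagonal states, and $12/(32N)=1/(3|E|)$. Since the link graph is 16-regular, only an $O(\beta)$ fraction of the links have an irregular endpoint. Hence
$$\mathrm{SI}_J(k;\mathcal C)-\mathrm{SI}_0(k;\mathcal C)=\Lambda\log N\Big[\frac1{|E|}\sum_{e=uu'}J_es_us_{u'}+O(\beta)\Big].\tag{10}$$

For the upper bound, apply (10) to an optimiser for $P_J$ and use $\mathrm{SI}_0(k;\mathcal C)\le\mathrm{SI}_0^*(k)$.

For the lower bound, start from an optimiser for $P_0$. Transposing a gadget preserves optimality for $P_0$, preserves regularity and $\bar\ell$, and flips that gadget's sign. We can therefore make $s$ a vector attaining $\mathrm{val}(J)$. Now apply (10) and use $\mathrm{SI}_J^*(k)\ge\mathrm{SI}_J(k;\mathcal C)$.

For $\mathrm{MS}$ the volume terms cancel in the difference. The same calculation applies without the factors $\log N$ and $1-\ell(x)$. □

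**Proof of Lemma 5.** Each step of $P_J$ applies one of $I,A,B,K_J,U$, chosen with fixed probabilities. A link move has probability $\alpha=(1-\theta)\beta^4/k$, and a $U$-move has probability at least $\alpha$. Reveal to the observer the move types, the links used and the coins. This can only increase total variation distance. Let $n_e$ be the number of uses of link $e$, and let $S_e$ be the sum of its coins.

*(i) The likelihood ratio is a sum over cycles.* As a function of $J$, the probability of the record is proportional to $\prod_e(1+J_eb_e)$, where
$$b_e=\tanh(S_e\operatorname{artanh}\delta),\qquad|b_e|\le2\delta|S_e|.$$
This product averages to 1 under the random prior. The likelihood ratio of planted to random is therefore
$$Z=\mathbb E_\sigma\prod_{e=uu'}(1+\sigma_u\sigma_{u'}b_e)=\sum_H\prod_{e\in H}b_e,$$
where $H$ ranges over sets of links with all degrees even. Each such set is an edge-disjoint union of cycles. Consequently
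$$|Z-1|\le e^Y-1,\qquad Y=\sum_{\text{cycles }\Gamma}\ \prod_{e\in\Gamma}|b_e|.$$
With expectations under the random prior, the total variation distance is
$$\mathbb E(1-Z)_+\le\mathbb E\min\{1,e^Y-1\}\le2\,\mathbb EY.\tag{11}$$

*(ii) No cycle is used too often.* Put $\lambda=\frac14\min\{1,Nk/T\}$, so that $\delta=\kappa\sqrt\lambda/64$. Put $\nu=e^\lambda-1\le2\lambda\le\frac12$. Fix $J$ and a cycle $\Gamma$ of length $j$. Let $P_\Gamma(x,y)$ be the probability of moving from $x$ to $y$ by a link of $\Gamma$. Its row sums are at most $\alpha$, and their average is $\alpha j/|E|$.

Let $y_t=(P_J+\nu P_\Gamma)^t\mathbf 1$. Then $y_t(x)$ is the exponential moment, at parameter $\lambda$, of the number of uses of $\Gamma$ in $t$ steps from $x$. Write $\bar y_t$ for its average over states. Since $P_J$ is doubly stochastic and $P_J\ge\alpha U$ entrywise,
$$\bar y_t\le\bar y_{t+1}\le\bar y_t+\frac{\nu\alpha j}{|E|}\max y_t,\qquad\max y_{t+1}\le\alpha\bar y_t+\Big(1-\frac\alpha2\Big)\max y_t.$$
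By induction, $\max y_t\le2\bar y_t$ for all $t$. Using $|E|=8N/9$,
$$\mathbb E\exp\Big(\lambda\sum_{e\in\Gamma}n_e\Big)\le\exp\Big(\frac{2\nu\alpha jT}{|E|}\Big)\le e^{9\beta^4j/8}\le2^j.\tag{12}$$

*(iii) Each cycle carries little information.* Identify $(u,i,j)$ with $(u,j,i)$. Given the past, the joint law of the move type, the link and the next identified state depends only on the current identified state. Given the link, the coin does not affect the next identified state. So, conditionally on $J$ and on the whole sequence of identified states, move types and links, the coins are independent with means $\delta J_e$.

Under this conditioning the $n_e$ are fixed, the $S_e$ are independent, and $\mathbb E|S_e|\le\sqrt{n_e}+\delta n_e$. Since $\delta\le\sqrt\lambda$ and $\sqrt x+x\le e^x$ for $x\ge0$, the conditional mean of $|b_e|$ is at most $(2\delta/\sqrt\lambda)e^{\lambda n_e}$. With (12), this gives
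$$\mathbb E\prod_{e\in\Gamma}|b_e|\le(4\delta/\sqrt\lambda)^j=(\kappa/16)^j.$$

There are at most $g\,16^j$ cycles of length $j$, and none shorter than $\gamma$. By (3), $\kappa^\gamma\le N^{-3}$. Hence $\mathbb EY\le2g\kappa^\gamma\le N^{-2}$, and (11) completes the proof. □

**Proof of Proposition 2.** Part (i) follows from Proposition 1, Lemma 1 and Theorem 2, as in the proof of Theorem 1, using $\eta\le2$ when $T<n\tau$.

For (ii), put $x_a=q_a/V_a\in[0,1]$ and $\varphi(x)=(1+x)\log(1+x)-2x\log x$. In the difference $L-H_2$ the coefficients of $\log V_a$ cancel, leaving
$$L-H_2=q\log q+\sum_aV_a\varphi(x_a).\tag{13}$$
The right side has absolute value at most 4. Thus $|L^*(k)-\mathrm{SE}(k)|\le4$. An estimator of $L^*$ with risk $\varepsilon$ therefore estimates $\mathrm{SE}$ with risk at most $\varepsilon+4$. For large $n$, Theorem 1 forces $T\ge c^2n\tau\log^2n/(\varepsilon+4)^2$.

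For the upper bound, set $\hat x_a=0$ when $\hat V_a=0$. Then
$$V_a|\hat x_a-x_a|\le|\hat V_a-V_a|+|\hat q_a-q_a|,$$
and by Lemma 1 the right side sums to at most $3\eta$. Both $\varphi$ and $x\log x$ are bounded and $\frac12$-Hölder on $[0,1]$. By Cauchy–Schwarz, the plug-in error in (13) is $O(\sqrt\eta)$, uniformly over lags and partitions. The error in $L^*$ is therefore $O(\eta\log n+\sqrt\eta)$. By Proposition 1, its expectation is at most $\varepsilon$ once $T\ge C_\varepsilon\,n\tau\log^2n$. □
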